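# Signal Shaping for BICM at Low SNR: The Gain Beyond All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized mutual information (GMI) of bit-interleaved coded modulation (BICM) with independent bits is maximized at low signal-to-noise ratio (SNR) over all alphabets, labelings, and bit probabilities. The channel is the additive white Gaussian noise channel in a fixed number of dimensions. The constellation may have any size and may vary with the SNR. Agrell and Alvarado showed that probabilistic shaping adds nothing to geometrical shaping at first order. Here it is proved that the best constellation outperforms the uniform hypercube by $\exp\{-(t_*^2/2+o(1))/s\}$, where $s\to0$ is the SNR per real dimension and $t_*\approx1.1239$ solves $t^2/2+t=\log(2\cosh^2t)$. The gain of shaping is thus positive, but it vanishes to every order in $s$. The same constant is a sharp threshold for the peak amplitude. If amplitudes are limited to $t/\sqrt s$ noise standard deviations, the hypercube is the unique optimum at all sufficiently low SNRs when $t<t_*$, and it is suboptimal when $t>t_*$.

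## I. Introduction

Bit-interleaved coded modulation (BICM) [1], [2] combines a binary code with a nonbinary constellation and a receiver that treats the label bits separately. Its standard figure of merit is the generalized mutual information (GMI), which for independent bits is the sum of the bitwise mutual informations [3], [4].

The GMI can be increased by moving the constellation points (*geometrical shaping*) or by biasing the bits (*probabilistic shaping*). For a given alphabet, the bit probabilities were optimized numerically in [4], [5]. With symbolwise decoding, sufficiently large alphabets match the capacity of the additive white Gaussian noise (AWGN) channel to any prescribed order in the signal-to-noise ratio (SNR) [6]. It is natural to ask how far shaping can go with a BICM receiver.

Earlier answers concern the first two terms of the low-SNR expansion [7]. For uniform bits, these terms were computed in [8]. The constellations that reach the Shannon limit of $-1.59$ dB, called first-order optimal (FOO), were found for uniform bits in [9], where optimality beyond first order was raised as an open problem. The closest work to this paper is that of Agrell and Alvarado [10, Ths. 10 and 11]. They proved, for arbitrary bit probabilities, that a fixed constellation is FOO exactly when it is a zero-mean linear projection of a hypercube. Guillén i Fàbregas and Martinez [4, Th. 2] observed that shaped Gray-labeled QAM is optimal to second order, since shaping can reduce it to QPSK. These results do not decide whether any constellation outperforms the hypercube at a small positive SNR, or by how much.

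In this paper, both questions are answered for the AWGN channel in every fixed dimension. The optimized GMI agrees with that of the uniform hypercube to all orders. It is nevertheless larger, and the exact exponent of the difference is found (Theorem 10). The exponent is attained by replacing one coordinate of the hypercube with a Gray-labeled 4-PAM alphabet whose outer points are rare and distant. Below a sharp peak-amplitude threshold, no gain is possible at low SNR (Theorem 11). The converse holds uniformly over the number of bits and over their probabilities.

Unlike [10], the analysis does not cover fading. It also concerns only the GMI with independent bits. The LM rate [11] and rates for dependent bits [12] are different quantities.

## II. Preliminaries

### A. Notation

Logarithms are natural. Vectors are rows, with inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $\|\cdot\|$. Matrices carry the Frobenius norm. Bits take values in $\mathcal B=\{-1,1\}$, and $\tilde B$ is the bit $B$ standardized to zero mean and unit variance. The standard Gaussian density is $\varphi$, relative entropy is $D(\cdot\|\cdot)$, and $\mathbb E[F;E]=\mathbb E[F1_E]$. For a map $v:\mathcal B^N\to\mathbb R^N$, let

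$$|v|=\max_\sigma\|v(\sigma)\|,\qquad \operatorname{diam}v=\max_{\sigma,\tau}\|v(\sigma)-v(\tau)\|.$$

The letter $C$ denotes positive constants that depend only on $N$ and on any subscripts shown.

### B. System Model

The channel is

$$Y=X+Z,$$

where $Z$ is standard Gaussian in $\mathbb R^N$. A *constellation* consists of independent, nonconstant bits $B_1,\dots,B_m$ and a mapper $\Phi:\mathcal B^m\to\mathbb R^N$, with $X=\Phi(B_1,\dots,B_m)$. The mapper specifies both the alphabet and the labeling. Points are allowed to coincide.

A constellation is *admissible* at SNR $s$ if $\mathbb E\|X\|^2\le Ns$. In the notation of [10], $s=2\rho/N$. Throughout, $a=\sqrt s$. The GMI and its optimum are

$$G(X)=\sum_{k=1}^mI(B_k;Y),\qquad G_N^*(s)=\sup G(X),$$

where the supremum is over all $m$ and all admissible constellations. Translations and orthogonal transformations preserve $G$. By independence and the chain rule, every subfamily $B_{\mathcal A}=(B_k)_{k\in\mathcal A}$ satisfies

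$$\sum_{k\in\mathcal A}I(B_k;Y)\le I(B_{\mathcal A};Y).\tag{1}$$

**Definition 1 (Uniform hypercube).** A constellation is a *uniform hypercube* at SNR $s$ if $X=a(B_{k_1},\dots,B_{k_N})O$ for $N$ distinct equiprobable bits and an orthogonal matrix $O$.

Its GMI is $NJ(s)$, where $J(s)=s-\mathbb E\log\cosh(s+aZ_1)$ is the mutual information of BPSK.

### C. Low-SNR Expansions

Let $S$ take finitely many values with positive probabilities $\pi$, and let $z$ map these values into $\mathbb R^N$. Define

$$K_z(y)=\log\mathbb E\exp\big(\langle z(S),y\rangle-\tfrac12\|z(S)\|^2\big).$$

The density of $z(S)+Z$ is $\varphi e^{K_z}$. The gradient and Hessian of $K_z$ are the posterior mean and covariance of $z(S)$. The mutual information is

$$I(z):=I(S;z(S)+Z)=\mathbb E\big[\tfrac12\|z(S)\|^2-K_z(z(S)+Z)\big].$$

All derivatives of the integrand in $(z,\pi)$ grow at most polynomially in $Z$, so $I$ is infinitely differentiable in $(z,\pi)$. Since $\varphi e^{K_z}$ integrates to one for every $z$, the derivative in the direction $v$ is

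$$I'(z)v=\mathbb E\big\langle z(S)-\nabla K_z(z(S)+Z),\,v(S)\big\rangle.\tag{2}$$

Two known expansions are used. If $z(S)$ has covariance $\Sigma$, then by [13] (see also [8, App. III])

$$I(az)=\frac s2\operatorname{tr}\Sigma-\frac{s^2}4\operatorname{tr}\Sigma^2+o(s^2).\tag{3}$$

If $z(S)$ is scalar, with zero mean, unit variance, third moment $\gamma$, and fourth moment $\mu_4$, then by [14, eqs. (8) and (61)]

$$I(az)=\frac s2-\frac{s^2}4+\frac{2-\gamma^2}{12}s^3-\frac{15-12\gamma^2-6\mu_4+\mu_4^2}{48}s^4+O(s^5).\tag{4}$$

In particular, $J$ is strictly concave near zero, and

$$\tfrac12\log(1+s)-J(s)=\frac{s^4}{12}+O(s^5),\qquad \lambda:=J'(s)=\frac12-\frac s2+O(s^2).\tag{5}$$

The energy constraint is handled through the Lagrangian

$$\mathcal L(X)=G(X)-\lambda\,\mathbb E\|X\|^2.$$

### D. The Threshold Constant

**Definition 2 (Threshold).** The constant $t_*$ is the positive zero of

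$$g(t)=\frac{t^2}2+t-\log2-2\log\cosh t.$$

The zero is unique, because $g'(t)=t+1-2\tanh t>0$ for $t\ge0$. Direct evaluation gives $g(1.12)<0<g(1.13)$. Hence $c_*:=(t_*-\log2)/t_*^2$ satisfies $c_*>0.34$ and $2c_*t_*<0.8$. For $u\in\mathbb R^N$, let

$$\psi(u)=2\sum_{i=1}^N\log\cosh u_i-\tfrac12\|u\|^2.$$

The next lemma is the reason why the threshold does not depend on $N$.

**Lemma 1.** *If $\|u\|\le t_*$, then $\psi(u)\ge c_*\|u\|^2$. Moreover, if $S$ is uniform on $\mathcal B^N$ and $u:\mathcal B^N\to\mathbb R^N$ is a nonconstant map with $|u|<t_*$, then*

$$\mathbb E\big[\psi(u(S))-\langle S,u(S)\rangle\big]+H(u(S))>0,\tag{6}$$

*where $H$ denotes entropy.*

*Proof:* See Appendix A. ∎

## III. Bounds on the GMI at Low SNR

The converse has three steps. First, a constellation that is at least as good as the hypercube is shown to have $N$ dominant bits. Second, the hypercube is shown to be optimal when only these bits are present. Third, the contribution of all other bits is bounded. An identity that also serves the achievability proof comes first.

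### A. A Decomposition of the GMI

Let $S\in\mathcal B^N$ have independent entries and distribution $\pi$. Let $W$ be finite-valued and independent of $S$, and let $X=z_W(S)$, with output density $p$.

Fix any reference map $x:\mathcal B^N\to\mathbb R^N$. Let $q$ be the output density and $\nu_y$ the posterior distribution of $S$ for the input $x(S)$. Write $K=K_x$, and let $K_{i,\sigma_i}$ be the same function with $S$ conditioned on $S_i=\sigma_i$. Define

$$\Psi_\sigma(y)=\mathbb E\Big[\sum_{i=1}^NK_{i,\sigma_i}(y+Z)-(N+1)K(y+Z)\Big],\qquad D_S=\mathbb E\,D(P_{S|Y}\|\nu_Y),$$

where $Y=X+Z$ is the true output.

**Lemma 2.** *There are numbers $0\le D_i\le D_S$ such that*

$$\sum_{i=1}^NI(S_i;Y)+I(W;Y)=\mathbb E\big[\tfrac12\|X\|^2+\Psi_S(X)-I(z_W)\big]-D(p\|q)+\sum_{i=1}^ND_i.\tag{7}$$

*Proof:* Introducing $q$ as an auxiliary output density, as in duality bounds [15], gives

$$I(S,W;Y)=\tfrac12\mathbb E\|X\|^2-\mathbb EK(Y)-D(p\|q).$$

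Subtracting $I(S;Y|W)=\mathbb EI(z_W)$ yields $I(W;Y)$. Likewise,

$$I(S_i;Y)=\mathbb E[K_{i,S_i}(Y)-K(Y)]+D_i,$$

where $D_i$ is the mean relative entropy between the $i$th marginals of $P_{S|Y}$ and $\nu_Y$. Data processing gives $D_i\le D_S$. Summing proves (7). ∎

### B. Competitive Constellations

**Definition 3 (Competitive sequence).** A sequence of SNRs $s\to0$, each with a zero-mean admissible constellation, is *competitive* if $G(X)\ge NJ(s)$ for every member.

In the rest of Section III, a competitive sequence is fixed. Limits are taken along it, and statements hold for all its members with $s$ sufficiently small. The number of bits may be unbounded, and bit probabilities may tend to zero.

The next lemma is a rigidity statement in the spirit of the Friedgut–Kalai–Naor theorem [16].

**Lemma 3.** *After renumbering the bits and applying an orthogonal transformation, $S=(B_1,\dots,B_N)$ satisfies*

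$$\Pr(S_i=1)\to\tfrac12\quad(1\le i\le N),\qquad \mathbb E\|X-aS\|^2=o(s).$$

*Proof:* Let $U=X/a$.

*Step 1: Moments.* Let $p_s$ be the zero-mean Gaussian density with variance $1+s$ in each independent coordinate. Direct calculation gives

$$\frac N2\log(1+s)-G=D(p\|p_s)+\frac{Ns-\mathbb E\|X\|^2}{2(1+s)}+\big[I(X;Y)-G\big].\tag{8}$$

The three terms are nonnegative, so each is $O(s^4)$ by (5). Pinsker's inequality, applied to the characteristic function of $Y$, yields

$$\mathbb Ee^{\mathrm i\langle\omega,X\rangle}=e^{-s\|\omega\|^2/2}+O(s^2)\qquad\text{uniformly for }\|\omega\|\le2.\tag{9}$$

The real part of (9) and the energy constraint give $\sum_i\mathbb E[X_i^2/2-1+\cos X_i]=O(s^2)$. The function $u^2/2-1+\cos u$ lies between two positive multiples of $\min(u^4,u^2)$. Therefore

$$\mathbb E\min(\|U\|^4,\|U\|^2/s)=O(1).\tag{10}$$

It follows that $\mathbb E[\|U\|^2;\|U\|>R]\le C\max(R^{-2},s)$, so $\|U\|^2$ is uniformly integrable along the sequence. By (9) and (10), the covariance of $U$ tends to the identity matrix.

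Next, let $\chi(u)=a^{-3}(2\sin au-\sin2au)$. This function tends to $u^3$ locally uniformly, and

$$|\chi(u)|\le C\min(|u|^3,a^{-3})\le C\min(u^4,u^2/s)\max(|u|^{-1},a).$$

By (10) and the imaginary part of (9), in any orthonormal coordinates,

$$\chi(U_i)\text{ is uniformly integrable},\qquad\mathbb E\chi(U_i)\to0.\tag{11}$$

*Step 2: Splitting the bits.* For $\mathcal A\subseteq\{1,\dots,m\}$ and a function $F$ of the bits, write

$$F_{\mathcal A}=\mathbb E[F|B_{\mathcal A}],\qquad \Pi F=F-F_{\mathcal A}-F_{\mathcal A^c}+\mathbb EF.$$

All estimates in this step are uniform in $\mathcal A$. By (1) and (8),

$$I(B_{\mathcal A};B_{\mathcal A^c}|Y)=I(X;Y)-I(B_{\mathcal A};Y)-I(B_{\mathcal A^c};Y)=O(s^4).$$

Let $\xi=\exp(\langle X,y\rangle-\|X\|^2/2)$. Then $p(y)=\varphi(y)\mathbb E\xi$, and the posterior of the bits has density $\xi/\mathbb E\xi$ with respect to their prior. On the unit ball, $\xi\le e^{1/2}$. Pinsker's and Jensen's inequalities thus give

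$$\int_{\|y\|\le1}\mathbb E\big|\xi\,\mathbb E\xi-\xi_{\mathcal A}\xi_{\mathcal A^c}\big|\,dy=O(s^2).\tag{12}$$

On the same ball,

$$\xi=1+a\langle U,y\rangle+\frac s2\big(\langle U,y\rangle^2-\|U\|^2\big)+O\big(\min(\|X\|^3,\|X\|^2)\big).$$

The remainder has $L^1$ norm $O(a^3)$, by (10) and the Cauchy–Schwarz inequality. Since $B_{\mathcal A}$ and $B_{\mathcal A^c}$ are independent, $\xi\mathbb E\xi-\xi_{\mathcal A}\xi_{\mathcal A^c}$ is a quadratic polynomial in $y$ plus a term of $L^1$ norm $O(a^3)$. The linear part of this polynomial is $a\langle\Pi U,y\rangle$, and its constant term is $-\frac s2\Pi(\|U\|^2)$. The $L^1$ norm of a quadratic polynomial on the ball controls its coefficients, so (12) implies

$$\mathbb E\|\Pi U\|\to0,\qquad\mathbb E\big|\Pi(\|U\|^2)\big|\to0.\tag{13}$$

Conditional expectations preserve uniform integrability. The first limit therefore improves to $\mathbb E\|\Pi U\|^2\to0$. Consequently $\|U\|^2-\|U_{\mathcal A}+U_{\mathcal A^c}\|^2\to0$ in $L^1$. The operator $\Pi$ is bounded on $L^1$, and

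$$\Pi\big(\|U_{\mathcal A}+U_{\mathcal A^c}\|^2\big)=2\langle U_{\mathcal A},U_{\mathcal A^c}\rangle.$$

By (13), this inner product tends to zero in $L^1$. Its square is at most $\|U_{\mathcal A}\|^2\|U_{\mathcal A^c}\|^2$, which is uniformly integrable as a product of independent, uniformly integrable factors. Hence

$$\mathbb E\|\Pi U\|^2\to0,\qquad\mathbb E\langle U_{\mathcal A},U_{\mathcal A^c}\rangle^2\to0.\tag{14}$$

*Step 3: Dominant bits.* Expand $U=\sum_{\mathcal T\ne\varnothing}u_{\mathcal T}\prod_{k\in\mathcal T}\tilde B_k$ in the orthonormal product basis, and write $u_k=u_{\{k\}}$. The first quantity in (14) is the sum of $\|u_{\mathcal T}\|^2$ over the sets $\mathcal T$ that meet both $\mathcal A$ and $\mathcal A^c$. The second is at least $\sum_{j\in\mathcal A,k\notin\mathcal A}\langle u_j,u_k\rangle^2$. Averaging over a uniformly random $\mathcal A$ gives

$$\sum_{|\mathcal T|\ge2}\|u_{\mathcal T}\|^2\to0,\qquad\sum_{j\ne k}\langle u_j,u_k\rangle^2\to0.\tag{15}$$

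Thus $\sum_ku_k^{\mathrm T}u_k$ tends to the identity matrix. Its trace, largest eigenvalue, and squared norm give, together with (15),

$$\sum_k\|u_k\|^2\to N,\qquad\max_k\|u_k\|^2\le1+o(1),\qquad\sum_k\|u_k\|^4\to N.$$

It follows that $\sum_k\|u_k\|^2\,\big|1-\|u_k\|^2\big|\to0$. So exactly $N$ of the vectors $u_k$ have norms tending to one, and the others have total energy $o(1)$. By (15), these $N$ vectors are asymptotically orthonormal. After renumbering and an orthogonal transformation, $\mathbb E\|U-(\tilde B_1,\dots,\tilde B_N)\|^2\to0$.

*Step 4: Bit probabilities.* For $i\le N$, the variable $\tilde B_i^2$ is now uniformly integrable. A value of $B_i$ with probability $\epsilon$ contributes $1-\epsilon$ to $\mathbb E\tilde B_i^2$. The bit probabilities therefore stay away from zero, and $\tilde B_i$ is bounded. Hence $\chi(U_i)-\tilde B_i^3\to0$ in probability, and (11) gives $\mathbb E\tilde B_i^3\to0$. This is equivalent to $\Pr(B_i=1)\to1/2$, and then $\tilde B_i-B_i\to0$ uniformly. ∎

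From now on, $W$ denotes the remaining bits, and the reference map of Section III-A is

$$x(\sigma)=\mathbb E[X|S=\sigma].$$

Define $X_0=x(S)$ and the random map $v(\sigma)=\Phi(\sigma,W)-x(\sigma)$. By Lemma 3,

$$x(\sigma)=a(\sigma+o(1)),\qquad\pi(\sigma)\to2^{-N},\qquad\mathbb Ev(\sigma)=0,\qquad\mathbb E|v|^2=o(s).\tag{16}$$

In particular, one may assume $|x|\le1/2$ and $\pi(\sigma)\ge2^{-N-1}$.

### C. Constellations with $N$ Bits

**Lemma 4.** *$\mathcal L(X_0)\le N(J(s)-\lambda s)$, with equality only if $X_0$ is a uniform hypercube.*

*Proof:* By the polar decomposition, an orthogonal transformation makes the linear part of $X_0$ symmetric. One may therefore write

$$X_0=a\Big[\tilde S(\operatorname{diag}d+b)+\sum_{|\mathcal T|\ge2}n_{\mathcal T}\prod_{i\in\mathcal T}\tilde S_i\Big],$$

where $b$ is symmetric with zero diagonal. By (16), $d_i\to1$ and $\zeta:=(b,n)\to0$. The energy is $s(\|d\|^2+\|\zeta\|^2)$.

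Regard $G$ as a function of $(a,d,\pi,\zeta)$. The chain rule gives

$$G=\sum_{k=1}^N\big[I(X_0;Y)-I(X_0;Y|S_k)\big],\tag{17}$$

so $G$ is smooth. It is also even in $a$. Let $f=G-G|_{\zeta=0}$.

First, the $\zeta$-gradient of $f$ vanishes at $\zeta=0$ for all $a,d,\pi$. At $\zeta=0$ the coordinates form independent channels, so the nonnegative function $I(x)-G$ is zero there, and $G$ and $I(x)$ have the same gradient. In (2), the $i$th coordinate of the first factor depends only on $(S_i,Z_i)$. The $i$th coordinate of a perturbation in $\zeta$ is orthogonal to every function of $S_i$. The gradient is therefore zero, and Taylor's theorem gives

$$f=sf_1+s^2f_2+O(s^3\|\zeta\|^2),\qquad f_2=Q(\zeta)+o(\|\zeta\|^2),$$

where $Q$ is the quadratic part of $f_2$ at $d=(1,\dots,1)$ and uniform $\pi$.

Let $u_k$ be the rows of $\operatorname{diag}d+b$. By (3) and (17), the coefficient of $s$ in $G$ is $\frac12\sum_k\|u_k\|^2$, so $f_1=\|b\|^2/2$. If $n=0$, the covariance of $X_0/a$ is $\Sigma=(\operatorname{diag}d+b)^2$, and conditioning on $S_k$ subtracts $u_k^{\mathrm T}u_k$ from it. The coefficient of $s^2$ in $G$ is then

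$$-\tfrac12\operatorname{tr}\Sigma^2+\tfrac14\sum_k\|u_k\|^4.$$

At $d=(1,\dots,1)$, this equals $-N/4-\frac52\|b\|^2+O(\|b\|^3)$. Hence $Q(\zeta)\le-\frac52\|b\|^2+C\|n\|\|\zeta\|$. Using (5),

$$f-\lambda s\|\zeta\|^2\le-\frac s2\|n\|^2+s^2\big(-2\|b\|^2+C\|n\|\|\zeta\|+o(\|\zeta\|^2)\big)\le-\frac s4\|n\|^2-s^2\|b\|^2.$$

Setting $\zeta=0$ thus strictly increases $\mathcal L$, unless $\zeta$ is already zero.

At $\zeta=0$, the GMI is $\sum_iJ_{\gamma_i}(sd_i^2)$, where $\gamma_i=\mathbb E\tilde S_i^3$ and $J_\gamma$ is the mutual information of a standardized bit with third moment $\gamma$. The function $J_\gamma(r)$ is smooth and even in each of $\gamma$ and $\sqrt r$. So (4) gives

$$J_\gamma(r)-J(r)=-\gamma^2r^3\big(\tfrac1{12}+O(r)\big)$$

uniformly for bounded $\gamma$. Finally, $J(r)-\lambda r$ has a strict maximum at $r=s$ on a fixed neighborhood of zero. This proves the inequality. Equality requires $\zeta=0$, $\gamma_i=0$, and $d_i=1$. ∎

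### D. The Effect of Additional Bits

For maps $z,v:\mathcal B^N\to\mathbb R^N$, define

$$F(z)=\mathbb E\big[(\tfrac12-\lambda)\|z(S)\|^2+\Psi_S(z(S))\big]-I(z),$$

$$\Theta(v)=F(x)+F'(x)v-F(x+v).$$

Lemma 2 with constant $W$ shows that $\mathcal L(X_0)=F(x)$. Since the random map $v$ has zero mean, (1) and Lemma 2 give

$$\mathcal L(X)-\mathcal L(X_0)\le-\mathbb E\Theta(v)-D(p\|q)+ND_S.\tag{18}$$

The three terms are treated in the next three lemmas. The size of a perturbation is measured by

$$\kappa(v)=s|v|^2+\min\{1,(\operatorname{diam}v)^2\}.$$

**Lemma 5.** *Every map $v$ satisfies $\Theta(v)\ge-C(1+s|v|^2)$. For each $0<t<t_*$, there is a $c\in(0,1]$ such that $\Theta(v)\ge c\kappa(v)$ whenever $a|v|\le t$.*

*Proof:* Write $\Theta=\Theta_1+\Theta_2$, where

$$\Theta_2(v)=I(x+v)-I(x)-I'(x)v.$$

The Hessians of $K$ and $K_{i,\sigma_i}$ are posterior covariances of $x(S)$, so they are $O(s)$ everywhere. For $a\|y\|\le4$, (16) shows that $\nu_y(\sigma)$ is proportional to $(1+o(1))e^{a\langle\sigma,y\rangle}$. In that region, up to $o(s)$, the Hessian of $K$ is $s\operatorname{diag}(\operatorname{sech}^2ay_j)$. The Hessian of $K_{i,\sigma_i}$ is the same matrix with its $i$th diagonal entry set to zero. Averaging over $Z$ gives

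$$\nabla^2\Psi_\sigma(y)=-2s\operatorname{diag}(\operatorname{sech}^2ay_j)+o(s)\qquad\text{uniformly for }a\|y\|\le3.$$

Integrate twice along the segment from $x(\sigma)$ to $x(\sigma)+v(\sigma)$, and use $\frac12-\lambda=\frac s2+O(s^2)$. The result is

$$\Theta_1(v)=\mathbb E\psi(av(S))+o(s|v|^2)\qquad\text{uniformly for }a|v|\le2,\tag{19}$$

and $|\Theta_1(v)|\le Cs|v|^2$ for all $v$.

By (3), the quadratic part of $I(z)$ at zero is $\frac12\operatorname{tr}\operatorname{Cov}z(S)$. Smoothness and $\mathbb Ex(S)=0$ then give

$$I(x)=O(s),\qquad I'(x)v=\mathbb E\langle x(S),v(S)\rangle+O(s|v|).\tag{20}$$

Thus $\Theta_2(v)\ge-Cs-Ca|v|$, and the first claim follows.

Suppose that the second claim fails. Then along a subsequence there are maps $v\ne0$ with $a|v|\le t$ and $\limsup\Theta(v)/\kappa(v)\le0$. After passing to a further subsequence, one of two cases occurs.

*Case 1: $\operatorname{diam}v\to0$.* Adding a constant vector to $v$ does not change $\Theta_2$. Centering $v$ and applying Taylor's theorem near zero gives

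$$\Theta_2(v)=(\tfrac12+o(1))\operatorname{tr}\operatorname{Cov}v(S)\ge(\operatorname{diam}v)^2/C.$$

By (19) and Lemma 1, $\Theta_1(v)\ge s|v|^2/C$. So $\Theta\ge\kappa/C$, a contradiction.

*Case 2: $\operatorname{diam}v$ stays away from zero, and $av$ converges to a map $u$.* Here $|u|\le t$ and $\kappa$ is bounded. By (19) and (20),

$$\Theta(v)=\mathbb E\big[\psi(u(S))-\langle S,u(S)\rangle\big]+I(x+v)+o(1),$$

where the expectation may be taken with $S$ uniform. If $u$ is constant, the expectation is nonnegative. In that event $I(x+v)$ stays away from zero by Pinsker's inequality, since two points of $x+v$ remain separated. If $u$ is nonconstant, then $u(S)$ can be recovered from $x(S)+v(S)+Z$ with vanishing error probability. Fano's inequality gives $I(x+v)\ge H(u(S))-o(1)$, and (6) applies. In both events $\liminf\Theta(v)>0$, again a contradiction. ∎

The positive term $D_S$ in (18) remains, as do the perturbations too large for Lemma 5. To control them, the values of the random map $v$ are sorted by size. Fix $0<t<t_*$, a real number $A\ge16$, and an integer $k_0\ge3$. For integers $k>k_0$, define the *shell* $E_k=\{k-1<|v|\le k\}$ and its probability $\epsilon_k$.

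A shell is *heavy* if

$$\epsilon_k>\exp(-k^2/2-Ak+ak^2).$$

It is *good* if it is not heavy and $k\le t/a$. Every shell that is not good is *bad*. Let

$$\beta=\sum_{k\text{ bad}}(1+sk^2)\epsilon_k.$$

A good shell is hidden in the noise tail and barely changes the posterior of $S$. A heavy shell is visible at the output and is paid for by $D(p\|q)$.

**Lemma 6.** *For fixed $A$ and $k_0$,*

$$D_S\le(\eta(A)+o(1))\,\mathbb E\kappa(v)+C\beta.$$

*Here $C$ and the function $\eta$ depend only on $N$, and $\eta(A)\to0$ as $A\to\infty$.*

*Proof:* See Appendix B. ∎

**Lemma 7.** *For every $A$ and $\Lambda>0$, there is a $k_0$ such that*

$$D(p\|q)\ge\Lambda\sum_{k\text{ heavy}}(1+sk^2)\epsilon_k.$$

*Proof:* See Appendix C. ∎

**Lemma 8.** *For each $0<t<t_*$, there is a $c>0$ such that*

$$G(X)\le NJ(s)-\lambda\big(Ns-\mathbb E\|X\|^2\big)-\Delta_0-\frac c2\,\mathbb E\kappa(v)+R,\tag{21}$$

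*where $\Delta_0=N(J(s)-\lambda s)-\mathcal L(X_0)\ge0$ and $0\le R\le\exp\{-(t^2/2-o(1))/s\}$. If $|v|\le t/a-1$ for all values of $W$, then $R=0$.*

*Proof:* Take $c$ from Lemma 5. Outside the bad shells, $a|v|\le t$. On $E_k$, $\kappa\le1+sk^2$. Hence

$$\mathbb E\Theta\ge c\,\mathbb E\kappa-C\beta.$$

Choose $A$ so that $N\eta(A)\le c/4$. By (18) and Lemma 6, for any fixed $k_0$,

$$\mathcal L(X)-\mathcal L(X_0)\le-\frac c2\mathbb E\kappa-D(p\|q)+\Lambda\beta,$$

where $\Lambda$ depends only on $N$. Choose $k_0$ by Lemma 7. Then $D(p\|q)$ absorbs the heavy shells. What remains of $\Lambda\beta$ is

$$R=\Lambda\sum_{\substack{k>t/a\\k\text{ not heavy}}}(1+sk^2)\epsilon_k\le\Lambda\sum_{k>t/a}(1+sk^2)e^{-(1/2-a)k^2},$$

which has the stated properties. Rearranging gives (21), and Lemma 4 gives $\Delta_0\ge0$. ∎

## IV. Optimal Constellations

### A. A Constellation That Outperforms the Hypercube

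Rare symbols of large amplitude are familiar from flash signaling [7] and from quantized channels [17]. In the following construction, they carry only an exponentially small part of the energy.

**Theorem 9.** *Fix $N\ge1$, $t>t_*$, and $0<\delta\le1$. For all sufficiently small $s$, there is an admissible constellation with $N+1$ bits, distinct points, and peak amplitude $(t+o(1))/\sqrt s$, such that*

$$G\ge NJ(s)+(g(t)+o(1))\exp\Big\{-\frac{(1+2\delta)t^2}{2s}\Big\}.$$

*Proof:* Independent BPSK in the last $N-1$ coordinates contributes $(N-1)J(s)$, so it suffices to treat $N=1$. Let $L=t/a$ and $\epsilon=e^{-(1+2\delta)L^2/2}$, and define $a_1>0$ by

$$(1-\epsilon)a_1^2+\epsilon L^2=s.$$

Let $S$ be an equiprobable bit, and let $W$ be an independent bit with $\Pr(W=1)=\epsilon$. Transmit $X=LS$ if $W=1$, and $X=a_1S$ otherwise. This is the Gray-labeled 4-PAM alphabet $\{-L,-a_1,a_1,L\}$.

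Apply Lemma 2 with the reference $x(\sigma)=a_1\sigma$, for which

$$\Psi_\sigma(y)=\sigma a_1y-2\,\mathbb E\log\cosh(a_1(y+Z))+a_1^2/2.$$

Given $W=-1$, the expectation in (7) equals $J(a_1^2)$. Given $W=1$, one has $I(z_W)\le\log2$ and $\Psi_\sigma(L\sigma)\to t-2\log\cosh t$. Hence

$$G\ge(1-\epsilon)J(a_1^2)+\epsilon\big[L^2/2+t-2\log\cosh t-\log2+o(1)\big]-D(p\|q).$$

Since $s-a_1^2=\epsilon(L^2-a_1^2)$, the first term equals $J(s)-\lambda\epsilon L^2+o(\epsilon)$. By (5), $(\frac12-\lambda)L^2\to t^2/2$. Therefore

$$G\ge J(s)+\epsilon(g(t)+o(1))-D(p\|q).$$

It remains to show that $D(p\|q)=o(\epsilon)$. Let $p_1$ be the output density given $W=1$, and let $r=p_1/q$. Then $p/q=1+\epsilon(r-1)$ and $r(y)\le2e^{L|y|-L^2/2}$. It follows that

$$\int qr^{1+\delta}=\int p_1r^\delta\le4e^{\delta(1+\delta)L^2/2}.$$

For $u\ge-1$, one has $(1+u)\log(1+u)-u\le C_\delta|u|^{1+\delta}$. Thus

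$$D(p\|q)\le C_\delta\,\epsilon^{1+\delta}\Big(1+\int qr^{1+\delta}\Big)\le C_\delta\,\epsilon\,e^{-\delta^2L^2/2}=o(\epsilon).\qquad∎$$

### B. The Optimal GMI

**Theorem 10.** *For the AWGN channel in any fixed dimension $N$, the largest GMI with independent bits satisfies*

$$G_N^*(s)=NJ(s)+\exp\Big\{-\frac{t_*^2/2+o(1)}{s}\Big\},\qquad s\to0.$$

*Proof:* For the lower bound, use Theorem 9, where $g(t)>0$, and let $t\downarrow t_*$ and $\delta\downarrow0$.

If the upper bound fails, there is a $0<t'<t_*$ and a sequence of admissible constellations with $s\to0$ and $G>NJ(s)+e^{-t'^2/(2s)}$. Subtracting the mean preserves $G$ and does not increase the energy, so the centered sequence is competitive. Lemma 8 with $t\in(t',t_*)$ gives $G\le NJ(s)+e^{-(t^2/2-o(1))/s}$, a contradiction. ∎

The final theorem shows that the distant points of Theorem 9 are necessary.

**Theorem 11.** *Fix $N$ and $t>0$, and consider admissible constellations whose points all have norm at most $t/\sqrt s$.*

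1. *If $t<t_*$, there is an $s_0(N,t)>0$ such that, for $s<s_0(N,t)$, every such constellation has $G\le NJ(s)$. Equality holds if and only if it is a uniform hypercube.*
2. *If $t>t_*$, then for all sufficiently small $s$, some such constellation with $N+1$ bits has $G>NJ(s)$.*

*Proof:* Part 2 follows from Theorem 9, applied with a parameter in $(t_*,t)$.

If part 1 fails, there is a sequence of such constellations with $s\to0$ and $G\ge NJ(s)$, none of which is a uniform hypercube. Center them. This moves each point by $O(a)$, so $|v|\le t/a+O(a)$. Apply Lemma 8 with a parameter in $(t,t_*)$. Then $R=0$, and each of the three nonnegative terms subtracted in (21) must vanish.

From $\mathbb E\kappa=0$, the centered input equals $X_0$. From $\Delta_0=0$ and Lemma 4, it is a uniform hypercube. Its energy is $Ns$, so the original constellation already had zero mean. This is a contradiction. ∎

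**Corollary 12.** *For fixed $N$, as $s\to0$, $G_N^*(s)-NJ(s)=o(s^n)$ for every $n$, and*

$$\frac N2\log(1+s)-G_N^*(s)=\frac N{12}s^4+O(s^5).$$

*Every fixed constellation, when scaled to energy $Ns$, has $G<NJ(s)$ for all sufficiently small $s$, unless it is a uniform hypercube.*

*Proof:* The first two claims follow from Theorem 10 and (5). The last follows from Theorem 11 with $t=1$, since the peak amplitude is $O(\sqrt s)$. ∎

Among the infinitely many FOO constellations characterized in [10], the uniform hypercube is therefore strictly best at low SNR.

**Example 1.** For the complex AWGN channel, $N=2$ and $s=\rho$. The best constellation outperforms Gray-labeled QPSK by $\exp\{-(t_*^2/2+o(1))/\rho\}$ nats, where $t_*^2/2\approx0.6316$. An 8-point product of a shaped 4-PAM alphabet and BPSK attains this exponent. Any gain over QPSK requires a peak-to-average power ratio of at least $(t_*^2/2-o(1))/\rho^2$.

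## V. Conclusions

For BICM with independent bits on the AWGN channel of fixed dimension, the first-order conclusion of [10], that probabilistic shaping does not raise the optimal GMI, holds at every order in the SNR. This remains true when the constellation has unlimited size and is redesigned for each SNR. Beyond all orders, shaping gives a positive gain with exponent $t_*^2/2$ (Theorem 10). One biased bit suffices to attain this exponent, and no gain is available below the peak threshold (Theorem 11).

The proof uses compactness and gives no numerical value of $s_0(N,t)$. The subexponential factor of the gain and the corresponding problem with fading are not determined here.

## Appendix: Proofs of the Auxiliary Lemmas

### A. Proof of Lemma 1

The function $(\log\cosh r)/r^2$ decreases for $r>0$. By Definition 2, $2\log\cosh t_*-t_*^2/2=c_*t_*^2$. Applying these facts to each coordinate proves $\psi(u)\ge c_*\|u\|^2$.

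For (6), let $\mathcal E$ be a nonempty level set of the map $u$. Let $P\in(0,1)$ be its probability, and let $\mu=\|\mathbb E[S|S\in\mathcal E]\|$. It suffices to prove

$$\mu r-c_*r^2<\log(1/P),\qquad0\le r<t_*,\tag{22}$$

since (6) then follows by averaging over the level sets.

Let $T=\langle e,S\rangle$, where $e$ is a unit vector such that $\mathbb E[T;S\in\mathcal E]=P\mu$. Three standard bounds are

$$\mu^2\le\frac{1-P}P,\qquad\mu^2\le\frac1{2P},\qquad\mu^2\le2\log\frac1P.\tag{23}$$

The first is the Cauchy–Schwarz inequality for $T$ and $1_{\mathcal E}(S)-P$. The second is the same inequality for $T$ and $(1_{\mathcal E}(S)-1_{\mathcal E}(-S))/2$, whose second moment is at most $P/2$. The third is Chang's level-one inequality (see [18]). It follows from $Pe^{\mu^2}\le\mathbb Ee^{\mu T}\le e^{\mu^2/2}$.

For any $w\ge\mu$, the left-hand side of (22) is at most $w^2/(4c_*)$. If also $w\ge0.8$, then $wr-c_*r^2$ is strictly increasing on $[0,t_*]$. In that event, the left-hand side is strictly smaller than $\log2+(w-1)t_*$. There are three cases, one for each bound in (23).

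*Case $P\ge1/2$.* Take $w^2=(1-P)/P\in(0,1]$, so that $\log(1/P)=\log(1+w^2)$. For $w\le0.8$, concavity gives $\log(1+w^2)\ge0.77w^2>w^2/(4c_*)$. For $w\ge0.8$, the derivative of $\log(1+w^2)$ is at most one, so

$$\log(1+w^2)\ge\log2-(1-w)\ge\log2+(w-1)t_*.$$

*Case $1/8\le P\le1/2$.* Take $w^2=1/(2P)$, so that $1\le w\le2$. Then

$$\log(1/P)=\log2+2\log w\ge\log2+2(w-1)\log2\ge\log2+(w-1)t_*.$$

*Case $P\le1/8$.* Take $w^2=2\log(1/P)$, so that $w>2$. Then

$$\log(1/P)=w^2/2\ge2(w-1)\ge\log2+(w-1)t_*.$$

This proves (22). ∎

### B. Proof of Lemma 6

Define

$$L_\sigma(y)=\exp\big(\langle v(\sigma),y-x(\sigma)\rangle-\tfrac12\|v(\sigma)\|^2\big),\qquad r_\sigma(y)=\mathbb EL_\sigma(y).$$

The joint density of $(S,Y)$ is $q(y)\nu_y(\sigma)r_\sigma(y)$. For a nonnegative vector $f=(f_\sigma)$, let

$$\bar f=\sum_\sigma\nu_y(\sigma)f_\sigma,\qquad\operatorname{Ent}(f)=\sum_\sigma\nu_y(\sigma)f_\sigma\log(f_\sigma/\bar f).$$

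Then $D_S=\int q\operatorname{Ent}(r)\,dy$. The functional $\operatorname{Ent}$ is nonnegative and positively homogeneous, and it is subadditive by the log-sum inequality. It also satisfies

$$\operatorname{Ent}(f)\le\sum_{\{\sigma,\tau\}}\frac{(f_\sigma-f_\tau)^2}{f_\sigma+f_\tau},\qquad\operatorname{Ent}(f)\le C(1+a\|y\|)\bar f,\tag{24}$$

where the sum is over unordered pairs. For the first bound, $\log u\le u-1$ gives

$$\operatorname{Ent}(f)\le\sum_{\{\sigma,\tau\}}\nu_y(\sigma)\nu_y(\tau)(f_\sigma-f_\tau)^2/\bar f,$$

and $\bar f\ge\nu_y(\sigma)\nu_y(\tau)(f_\sigma+f_\tau)$. The second bound follows from

$$f_\sigma/\bar f\le1/\nu_y(\sigma)\le Ce^{Ca\|y\|}.\tag{25}$$

Let $r^0$, $r^k$, and $r^{\rm bad}$ be the parts of the expectation $r$ that come from the event $E_0=\{|v|\le k_0\}$, from $E_k$, and from all bad shells, respectively. By (16), $\Pr(|v|\le1)\ge1/2$, which implies

$$r^0_\sigma(y)\ge e^{-\|y\|}/6.\tag{26}$$

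Give each good shell a share of $r^0$ by writing

$$r=\Big(1-\sum_{k\text{ good}}2^{-k}\Big)r^0+\sum_{k\text{ good}}(r^k+2^{-k}r^0)+r^{\rm bad}.$$

Subadditivity and (24) yield

$$\operatorname{Ent}(r)\le\operatorname{Ent}(r^{\rm bad})+2\sum_{\{\sigma,\tau\}}\Big(T_0+\sum_{k\text{ good}}T_k\Big),\tag{27}$$

where

$$T_0=\frac{(r^0_\sigma-r^0_\tau)^2}{r^0_\sigma+r^0_\tau},\qquad T_k=\frac{(r^k_\sigma-r^k_\tau)^2}{r^k_\sigma+r^k_\tau+2^{-k}(r^0_\sigma+r^0_\tau)}.$$

*Bad shells.* By (24),

$$\int q\operatorname{Ent}(r^{\rm bad})\le C\sum_{k\text{ bad}}\mathbb E[1+a\|Y\|;E_k]\le C\beta.\tag{28}$$

*The term $T_0$.* Let $h(u,z)=e^{\langle u,z\rangle-\|u\|^2/2}-1-\langle u,z\rangle$. For $\|u\|\le k_0$,

$$\|\nabla_uh\|\le C_{k_0}\|u\|e^{(k_0+1)\|z\|},\qquad\|\nabla_zh\|\le C_{k_0}\|u\|^2e^{(k_0+1)\|z\|}.$$

Define the linear term

$$\ell=\langle v(\sigma),y-x(\sigma)\rangle-\langle v(\tau),y-x(\tau)\rangle.$$

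On $E_0$, one has $\operatorname{diam}v+a|v|\le C_{k_0}\sqrt\kappa$. Since $\|x(\sigma)-x(\tau)\|\le Ca$, the mean value theorem gives

$$|L_\sigma-L_\tau-\ell|\le C_{k_0}e^{(k_0+1)\|y\|}|v|\sqrt\kappa\qquad\text{on }E_0.$$

By (16), $\mathbb E[\ell;E_0]=-\mathbb E[\ell;E_0^c]$. On $E_0^c$, where $|v|\ge1$,

$$|\ell|\le C(1+\|y\|)(\operatorname{diam}v+a|v|)\le C(1+\|y\|)|v|\sqrt\kappa.$$

Together, these bounds give $|r^0_\sigma-r^0_\tau|\le C_{k_0}e^{(k_0+1)\|y\|}\,\mathbb E[|v|\sqrt\kappa]$. By (26), the Cauchy–Schwarz inequality, and (16),

$$\int qT_0\le C_{k_0}\,\mathbb E|v|^2\,\mathbb E\kappa=o(1)\,\mathbb E\kappa.\tag{29}$$

*Good shells.* Let

$$w_k(y)=\min\Big\{1,\;2^k\frac{r^k_\sigma+r^k_\tau}{r^0_\sigma+r^0_\tau}\Big\}.$$

The Cauchy–Schwarz inequality and $|\tanh u|\le\min(1,|u|)$ give

$$T_k\le w_k\,\mathbb E\Big[\frac{(L_\sigma-L_\tau)^2}{L_\sigma+L_\tau};E_k\Big]\le w_k\,\mathbb E\Big[(L_\sigma+L_\tau)\min\Big\{1,\log^2\frac{L_\sigma}{L_\tau}\Big\};E_k\Big].\tag{30}$$

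By symmetry, it suffices to treat the summand $L_\sigma$. Fix a value of $v$ on $E_k$ and substitute $y=x(\sigma)+v(\sigma)+z$. Since $ak\le t<2$, (25) gives

$$q(y)L_\sigma(y)=\varphi(z)\pi(\sigma)/\nu_y(\sigma)\le C\varphi(z)e^{C\|z\|}.$$

With $d=v(\sigma)-v(\tau)$,

$$\log(L_\sigma/L_\tau)=\tfrac12\|d\|^2+\langle d,z\rangle-\langle v(\tau),x(\sigma)-x(\tau)\rangle.$$

The minimum in (30) is therefore at most $C\kappa(1+\|z\|)^2$. For $\|d\|\le1$ this follows from the last display, and otherwise $\kappa\ge1$.

Now suppose $\|z\|\le A/2-1$. Then $\|y\|$, $\|y-x(\sigma)\|$, and $\|y-x(\tau)\|$ are at most $k+A/2$. At such a point $y$, both $L_\sigma$ and $L_\tau$ are at most $e^{k^2/2+Ak/2}$ for *every* map in the shell. Since the shell is good, $\epsilon_k\le e^{-k^2/2-Ak+2k}$. Hence $r^k_\sigma$ and $r^k_\tau$ are at most $e^{-Ak/2+2k}$. By (26), $A\ge16$, and $k\ge3$,

$$w_k(y)\le6e^{-(A/2-4)k+A/2}\le6e^{-A/4}.$$

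For all other $z$, use $w_k\le1$. Integrating (30) gives

$$\int qT_k\le C\Big[e^{-A/4}+\int_{\|z\|>A/2-1}(1+\|z\|)^2e^{C\|z\|}\varphi(z)\,dz\Big]\mathbb E[\kappa;E_k].\tag{31}$$

The bracket depends only on $A$ and $N$, and it tends to zero as $A\to\infty$. Substituting (28), (29), and (31) into (27) proves the lemma. ∎

### C. Proof of Lemma 7

Consider the disjoint annuli

$$\mathcal R_k=\{y:k+A+3\le\|y\|<k+A+4\},$$

and let $p_k$ and $q_k$ be their probabilities under $p$ and $q$.

On $E_k$, some point $x(\sigma)+v(\sigma)$ has norm between $k-2$ and $k+1$. It is transmitted with conditional probability at least $2^{-N-1}$. The annulus $\mathcal R_k$ contains an open ball of radius $1/2$ whose center is within distance $A+6$ of this point. Hence $p_k\ge\theta\epsilon_k$, where $\theta>0$ depends only on $A$ and $N$.

If $k_0$ is large enough in terms of $A$ and $N$, then for all $k>k_0$,

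$$q_k\le\Pr(\|Z\|\ge k+A+2)\le e^{-k^2/2-(A+1)k}.$$

For a heavy shell, therefore, $\log(p_k/q_k)\ge\log\theta+k+ak^2$.

Apply data processing to the partition formed by the annuli of the heavy shells and the complement of their union. Write the resulting relative entropy as a sum of terms $P\log(P/Q)-P+Q$, which are all nonnegative. If $k_0\ge2(1-\log\theta)$, then

$$D(p\|q)\ge\sum_{k\text{ heavy}}p_k\Big(\log\frac{p_k}{q_k}-1\Big)\ge\theta\sum_{k\text{ heavy}}\Big(\frac k2+ak^2\Big)\epsilon_k.$$

The claim follows once $k_0\ge2\Lambda/\theta$ and $a\le\theta/\Lambda$. ∎
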